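# Entropy bounds under arithmetic strong mixing for classes of polynomial resolution, with an application to internal regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z_1,\dots,Z_n$ be identically distributed with strong mixing coefficients $\alpha(k)\le Ak^{-\beta}$. Consider $N$ functions, bounded by 1 and constant on the cells of a common partition with at most $n^r$ cells. We prove that the expected maximal deviation of their empirical means is at most $n^{o(1)}(\ln(2N)/n)^{\min\{1/2,\,\beta/(\beta+1)\}}$, for every $\beta>0$, every $N$ and every fixed $r$. We also give a localized version. The exponent is optimal and does not depend on $r$. Two consequences follow. First, the entropy-type empirical central limit theorem of Doukhan, Massart and Rio extends from absolute regularity to arithmetic strong mixing, with the same threshold for $\beta$. This holds for bounded classes with step-function brackets of polynomial resolution and entropy exponent below 2. Second, for a known design density, we obtain convergence rates for an internal regression estimator over any bounded, uniformly Hölder model with polynomial entropy. The mixing and moment conditions do not involve the dimension.

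**MSC:** 62G08; 60F17; 60E15

**Keywords:** arithmetically $\alpha$-mixing; maximal inequality; empirical process; internal estimator; mutual information

## 1 Introduction

Consider the regression model

$$Y_i=m(X_i)+U_i,\qquad E(U_i\mid X_i)=0,\quad 1\le i\le n, \tag{1.1}$$

where $X_i\in R^d$ has a known density $f$. The internal estimator of Mack and Müller [2] and Jones *et al.* [3] is

$$\widehat m_n(x)=\frac1n\sum_{i=1}^n\frac{Y_iK_h(x-X_i)}{f(X_i)}. \tag{1.2}$$

It is a plain average, so its stochastic error is the deviation of an empirical mean, taken over a class of functions. Shen and Xie [4] studied (1.2) under geometric strong mixing. Li, Yang and Hu [1], following Hansen [5], passed to arithmetic strong mixing.

**Definition 1.1** For a sequence $\{Z_t\}$, let $\alpha(k)$ be the supremum of $|P(B\cap B')-P(B)P(B')|$ over all $j$, all $B\in\sigma(Z_t,t\le j)$ and all $B'\in\sigma(Z_t,t\ge j+k)$. The sequence is arithmetically $\alpha$-mixing with exponent $\beta>0$ if $\alpha(k)\le Ak^{-\beta}$ for all $k\ge1$.

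The uniform argument of [1] is a union bound over a grid. Under arithmetic mixing each grid point fails with a probability that is only polynomially small, so the required $\beta$ grows with $d$. For an infinite-dimensional regression model a net typically has $\exp(n^c)$ elements, and no finite $\beta$ makes that union bound work. This raises the question addressed here: *does entropy, that is $\ln N$ rather than a power of $N$, govern uniform convergence under arithmetic strong mixing?*

Under absolute regularity the answer is yes. One coupling with independent blocks serves all functions at once; see Doukhan, Massart and Rio [6] and Deb and Mukherjee [7]. Under strong mixing, Bradley's coupling [8] loses the square root of the number of values of the coupled variable. The results we know of for arithmetic strong mixing are therefore of two kinds:

- Some restrict the bracketing or covering numbers themselves rather than their logarithms. See Andrews and Pollard [9], Ben Hariz [10], and Lovas and Tukora [11].
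- Others use a special linear structure of the class. See Rio [12].

Recently, Dedecker *et al.* [13] obtained a nearly optimal entropy condition, for geometric strong mixing.

We answer the question affirmatively whenever the functions can be resolved by polynomially many cells. This covers uniformly Hölder functions on a cube of any fixed dimension. The number of cells may be any fixed power of $n$, and that power does not enter the exponent of the bound. Section 2 contains the results, Section 3 compares them with earlier work, and Section 4 gives the proofs.

We write $P$ for the common law of the $Z_t$, and set $Pg=\int g\,dP$, $P_ng=n^{-1}\sum_{t\le n}g(Z_t)$ and $\|g\|_s=(P|g|^s)^{1/s}$. Shannon entropy and mutual information are denoted by $H$ and $I$. Outer expectation is $E^*$. Constants $C$ may change from line to line and never depend on $n\ge2$.

## 2 Results and discussion

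### 2.1 Some assumptions

**Assumption 2.1** The $Z_t$ take values in a measurable space, have common law $P$, and satisfy $\alpha(k)\le Ak^{-\beta}$ for some $\beta>0$.

**Assumption 2.2** (polynomial resolution) There are constants $s>2$ and $p,r,C_0>0$, and successively finer measurable partitions $\mathcal P_k$, $k\ge0$, with at most $C_02^{rk}$ cells. For each $k$, the class $\mathcal G$ of measurable functions is covered by at most $\exp(C_02^{pk})$ brackets $\{g:l\le g\le u\}$. Here $l$ and $u$ take values in $[-1,1]$, are constant on the cells of $\mathcal P_k$, and satisfy $\|u-l\|_s\le2^{-k}$.

**Assumption 2.3** The class $\mathcal M$ consists of functions $[0,1]^d\to[-1,1]$. For some $C_0,\gamma,p>0$, every $g\in\mathcal M$ satisfies $|g(x)-g(x')|\le C_0\|x-x'\|^\gamma$. For $0<\varepsilon\le1$, the class contains an $\varepsilon$-net in the supremum norm with at most $\exp(C_0\varepsilon^{-p})$ elements.

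**Assumption 2.4** In (1.1), $X_1$ has a known density $f$ on $[0,1]^d$ with $\inf f>0$. For some $s>2$,

$$\sup_xE(|Y_1|^s\mid X_1=x)f(x)<\infty .$$

**Remark 2.1** Assumption 2.1 does not require stationarity. Assumption 2.4 consists of the design and conditional moment conditions of [1], on the unit cube. No condition on joint densities is needed.

### 2.2 Main results

We begin with the maximal inequality.

**Theorem 2.1** *Let Assumption 2.1 hold, and let $r,\eta>0$. Let $\mathcal G$ consist of $N$ functions with values in $[-1,1]$, all constant on the cells of one measurable partition with at most $n^r$ cells. Put $x=\ln(2N)/n$. There is a constant $C=C(A,\beta,r,\eta)$ such that the following hold. If $\beta\le1$, then*

$$E\max_{g\in\mathcal G}|P_ng-Pg|\le Cn^\eta x^{\beta/(\beta+1)}. \tag{2.1}$$

*If $\beta>1$ and $\sigma=\max_{g\in\mathcal G}\|g\|_{2\beta/(\beta-1)}$, then*

$$E\max_{g\in\mathcal G}|P_ng-Pg|\le Cn^\eta\bigl(\sigma\sqrt x+x^{\beta/(\beta+1)}\bigr). \tag{2.2}$$

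Next we pass to infinite classes. In the central limit theorem the factor $n^\eta$ disappears. As in [1], second-order stationarity means that the law of $(Z_t,Z_{t+k})$ does not depend on $t$.

**Theorem 2.2** *Let Assumptions 2.1 and 2.2 hold with $\beta>s/(s-2)$.*

(i) *If $p\ge2$, then $E^*\sup_{g\in\mathcal G}|P_ng-Pg|=O(n^{\eta-1/p})$ for every $\eta>0$.*

(ii) *If $p<2$ and $\{Z_t\}$ is second-order stationary, then $\sqrt n(P_n-P)$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process.*

**Corollary 2.1** *Let $\{Z_t\}$ be second-order stationary and satisfy Assumption 2.1. The conclusion of Theorem 2.2(ii) holds in each of the following cases.*

(a) *$Z_t\in[0,1]^d$, $\beta>1$, and $\mathcal G$ satisfies Assumption 2.3 with $p<2$. Here $d$, $\gamma$ and $P$ are arbitrary.*

(b) *$Z_t$ has a bounded density on $[0,1]^2$, $\beta>2$, and $\mathcal G$ consists of the indicators of all closed convex sets.*

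Finally we return to (1.1). Put $\varepsilon_n=n^{-1/(2+p)}$, and let $\mathcal M_n$ be the $\varepsilon_n$-net of Assumption 2.3. Define

$$\widetilde m_n\in\mathop{\rm argmin}_{g\in\mathcal M_n}\Bigl\{\int g^2\,dx-\frac2n\sum_{i=1}^n\frac{Y_ig(X_i)}{f(X_i)}\Bigr\}. \tag{2.3}$$

Minimizing this criterion over a finite-dimensional linear space gives (1.2) with a projection kernel. Thus (2.3) is the internal estimator for a model that need not be linear.

**Theorem 2.3** *Let $Z_i=(X_i,Y_i)$ satisfy Assumptions 2.1 and 2.4 with $\beta\ge s/(s-2)$. Let $m\in\mathcal M$, where $\mathcal M$ satisfies Assumption 2.3. Put*

$$\kappa=\frac{\beta(s-1)}{(\beta+1)s}. \tag{2.4}$$

*Then, for every $\eta>0$,*

$$\int(\widetilde m_n-m)^2\,dx=O_P\bigl(n^\eta(n^{-2/(2+p)}+n^{-\kappa})\bigr).$$

### 2.3 Discussion

The exponents in Theorem 2.1 are optimal. Let $q$ divide $n$, let $J$ be a positive integer with $q^{\beta+1}\le n/J$, and put $u=q^{-\beta}$. Take a sequence that is constant on independent blocks of length $q$. Its value on a block is $0$ with probability $1-u$, and is otherwise uniform on $\{\pm1,\dots,\pm J\}$. Then $\alpha(k)\le u$ for $k<q$ and $\alpha(k)=0$ for $k\ge q$, so Assumption 2.1 holds with $A=1$.

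Let $\mathcal G$ consist of the $2^J$ odd functions that equal $\pm1$ away from $0$. Then

$$\max_{\mathcal G}|P_ng-Pg|=\frac qn\sum_{j\le J}|S_j|,$$

where $S_j$ is the number of blocks with value $j$ minus the number with value $-j$. We have $ES_j^2=V:=nu/(qJ)\ge1$ and $ES_j^4\le4V^2$, so $E|S_j|\ge\sqrt V/2$. The expected maximum is therefore at least $\frac12q^{(1-\beta)/2}\sqrt{J/n}$. For $\beta>1$ this is of order $\sigma\sqrt x$. For $q^{\beta+1}\asymp n/J$ and any $\beta$, it is of order $x^{\beta/(\beta+1)}$.

In Theorem 2.3, the condition $\beta\ge s/(s-2)$ is equivalent to $\kappa\ge1/2$. It is weaker than the standing condition $\beta\ge(2s-2)/(s-2)$ of [1]. When $\kappa\ge2/(2+p)$, the exponent of the rate is $2/(2+p)$. This is the minimax exponent for independent data if the $L^2$ entropy of $\mathcal M$ is also of order $\varepsilon^{-p}$ (Yang and Barron [14]).

For example, consider the functions $\varphi_0(\varphi_1(x_1)+\dots+\varphi_d(x_d))$, where every $\varphi_j$ is 1-Lipschitz and bounded by 1. This class has $p=1$ for every $d$. It satisfies the empirical central limit theorem as soon as $\beta>1$. If $s=6$ and $\beta\ge4$, Theorem 2.3 gives the squared error $O_P(n^{\eta-2/3})$ in every fixed dimension.

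## 3 Conclusion

For absolutely regular sequences with coefficients $O(k^{-\beta})$, Doukhan, Massart and Rio [6] proved the empirical central limit theorem when $\beta>s/(s-2)$ and the square root of the $L^s$ bracketing entropy is integrable. Theorem 2.2 reaches the same thresholds for $\beta$ and for the entropy exponent under strong mixing alone, for bounded classes of polynomial resolution. Compared with the arithmetic-mixing results of [9, 10], it allows exponentially many brackets. Compared with [13], it allows arithmetic decay. Those papers do not need our resolution condition, which our proof uses in an essential way.

We do not know whether $n^\eta$ in Theorem 2.1 can be replaced by a constant. We do not claim that the term $n^{-\kappa}$ in Theorem 2.3 is optimal.

The proof uses no coupling. Suppose that a function selected from the data with little information has a biased empirical mean. We show that the bias can be forecast from a compressed record of the past. That forecast again carries little information, so it can be forecast in turn from a compressed record of the future. Strong mixing permits this only if the second forecast puts much of its mass on far smaller sets. After boundedly many reversals of time, these sets are smaller than a single cell, which is impossible.

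Several ingredients are known:

- Bounding selection bias by mutual information follows Russo and Zou [15].
- Refining a description while a convex potential increases is the idea of regularity lemmas (Tao [16]) and of multicalibration [17].
- Our potential is the hyperbolic entropy of Ghai *et al.* [18].
- Lemma 4.1 is essentially due to Dehling and Philipp [19].
- The chaining in Theorem 2.2 is Ossiander's [20].

The new steps are Lemmas 4.3 and 4.4.

## 4 Some lemmas and the proofs of the main results

In Lemmas 4.1–4.4, Assumption 2.1 holds, and the $Z_t$ take values in a finite set $\mathcal Z$ with $P(z)\ge n^{-r}$ for all $z$. Write $Z=(Z_1,\dots,Z_n)$. On $\mathcal T=\{1,\dots,n\}\times\mathcal Z$ define the measures

$$Q(t,z)=P(z),\qquad \zeta=\sum_{t\le n}\delta_{(t,Z_t)},\qquad \xi=\zeta-Q .$$

For a signed measure $\mu$, we write $\mu(g)$ for the integral of $g$, $|\mu|$ for the variation, and $\|\mu\|$ for the total mass of $|\mu|$. Inequalities between measures are pointwise.

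A *test* is a random function $g:\mathcal T\to[-1,1]$ with finitely many possible values, defined on any extension of the probability space. A *randomizer* is an auxiliary random element independent of everything introduced before it.

**Lemma 4.1** *Let $U$ and $V$ be finitely valued random elements of a real Hilbert space, with norms at most $a$ and $b$. Suppose that $U$ is a function of $(Z_t)_{t\le j}$ and a randomizer, and that $V$ is a function of $(Z_t)_{t>j+q}$ and another randomizer. Then*

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8\alpha(q)ab .$$

*Proof* Let $F$ and $F'$ be real functions bounded by 1. Integrating out the randomizers and applying the covariance inequality for bounded variables gives $|\mathrm{Cov}(F(U),F'(V))|\le4\alpha(q)$. Thus the matrix $P(U=u,V=v)-P(U=u)P(V=v)$ has $\ell^\infty\to\ell^1$ norm at most $4\alpha(q)$. Grothendieck's inequality states that replacing scalars of modulus at most 1 by vectors of norm at most 1 increases this norm by a factor less than 2 (see [21]). □

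For $0<v\le1$ define the convex function

$$\Psi_v(\mu)=\sup_{u:\mathcal T\to R}\{\mu(u)-vQ(\cosh u-1)\}.$$

It is continuous, vanishes at $0$, and is a sum of convex functions of the coordinates $\mu(t,z)$.

**Lemma 4.2** *We have*

$$\|(|\mu|-vQ)_+\|\le\Psi_v(\mu)=\int_0^\infty\|(|\mu|-v\sinh(y)Q)_+\|\,dy. \tag{4.1}$$

*Let $\mathcal A\subset\mathcal A'$ be finite $\sigma$-fields. Let $\mu'$ be an $\mathcal A'$-measurable random measure, $\mu=E(\mu'\mid\mathcal A)$, and $h$ an $\mathcal A'$-measurable test. Then*

$$E(\mu'-\mu)(h)\le E\Psi_v(\mu')-E\Psi_v(\mu)+E(vQ+|\mu|)(h^2). \tag{4.2}$$

*Proof* The supremum defining $\Psi_v(\mu)$ is attained at the function $u$ with $\mu=v\sinh(u)Q$. This gives the equality in (4.1). The choice $u=\mathrm{sign}(\mu)1\{|\mu|>vQ\}$ gives the inequality.

For $|h|\le1$ we have $\cosh(u+h)\le\cosh u+h\sinh u+h^2\cosh u$. Let $u$ be optimal for $\mu$, so that $v\cosh(u)Q\le vQ+|\mu|$. Using $u+h$ in the definition of $\Psi_v(\mu')$ yields

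$$\Psi_v(\mu')\ge\Psi_v(\mu)+(\mu'-\mu)(u)+(\mu'-\mu)(h)-(vQ+|\mu|)(h^2).$$

Since $u$ is $\mathcal A$-measurable, $E(\mu'-\mu)(u)=0$. This proves (4.2). □

The next lemma does not use mixing. It constructs a forecast from a compressed past that agrees with the data on every test of low information.

**Lemma 4.3** *Let $q\ge1$ be an integer, $0<v\le1$, and $L=\lceil\log_2n\rceil$. Put $\chi=1\{v=1\}$ and $\Gamma=\chi\zeta+2vQ$. Divide $\{1,\dots,n\}$ into the blocks $((i-1)q,iq]$, $1\le i\le2^L$, some of which may be empty. There exist a finitely valued $W$, generated from $Z$ and a randomizer, and a $\sigma(W)$-measurable random measure $\widehat\xi$, with the following properties.*

(a) *On each block, $\widehat\xi$ is the conditional expectation of $\xi$ given a function of $W$. This function depends only on the randomizer and the observations in earlier blocks.*

(b) *$qI(W;Z)\le S:=E\Psi_v(E(\xi\mid W))$.*

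(c) *If $g$ is a test, $(Z,g)$ is independent of the randomizer, and $0<\delta\le1/(4L+6)$, then*

$$E(\xi-\widehat\xi)(g)\le(L+1)\frac q\delta I(g;Z)+(4L+6)\delta\bigl\{E\Gamma(|g|)+(1-\chi)S\bigr\}. \tag{4.3}$$

*The same statement holds with "later blocks" in place of "earlier blocks".*

*Proof* The last assertion follows by reversing the order of the blocks. Write $\Psi=\Psi_v$. For a dyadic interval $D$ of block indices, a subscript $D$ denotes restriction to the times in those blocks.

*Construction.* Order the dyadic intervals by right endpoint, and in case of a tie by increasing length. We generate one message $W_D$ for each $D$, in this order. Let $\mathcal W_D^0$ be the $\sigma$-field generated by the preceding messages.

On each atom of $\mathcal W_D^0$, write the conditional law of $Z_D$ as a finite mixture $\sum_jc_j\nu_j$ that maximizes

$$\sum_jc_j\{\Psi(E_{\nu_j}\xi_D)+qH(\nu_j)\}. \tag{4.4}$$

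A maximizer exists, because the graph of a continuous function on a simplex has a compact convex hull. Let $W_D$ be the mixture label, drawn given $Z_D$ and the preceding messages with fresh randomness. Let $W$ collect all the messages.

Let $\mathcal W_D^-$ be generated by the messages of the intervals lying to the left of $D$. Put $\mathcal W_D=\mathcal W_D^0\vee\sigma(W_D)$. It is generated by the messages of the intervals lying to the left of $D$ or inside $D$. If $D$ has left half $D'$ and right half $D''$, then

$$\mathcal W_{D'}^-=\mathcal W_D^-,\qquad \mathcal W_{D''}^-=\mathcal W_{D'}. \tag{4.5}$$

For a single block $D$, set $\widehat\xi_D=E(\xi_D\mid\mathcal W_D^-)$. Then (a) holds. Moreover, $\widehat\xi_D$ is $\mathcal W_D$-measurable for every dyadic $D$.

*Proof of* (b). Compare the maximizer of (4.4) with the trivial mixture, and apply Jensen's inequality to the coordinates outside $D$. This gives

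$$qI(W_D;Z\mid\mathcal W_D^0)=qI(W_D;Z_D\mid\mathcal W_D^0)\le E\Psi(E(\xi\mid\mathcal W_D))-E\Psi(E(\xi\mid\mathcal W_D^0)).$$

The sum over $D$ telescopes to (b).

*A consequence of maximality.* Put

$$\mu_D=E(\xi_D\mid\mathcal W_D),\qquad \bar\Gamma_D=E(\Gamma_D\mid\mathcal W_D),\qquad e_D=(1-\chi)E\Psi(E(\xi_D\mid W)).$$

The numbers $e_D$ are additive in $D$. For any test $g$,

$$E(vQ_D+|\mu_D|)(|g|)\le E\bar\Gamma_D(|g|)+e_D. \tag{4.6}$$

For $v=1$ this follows from $|\mu_D|\le E(\zeta_D\mid\mathcal W_D)+Q_D$. For $v<1$ it follows from (4.1) and Jensen's inequality.

Now let $g$ be any test, with an arbitrary joint law with $(Z,W)$. The pair $(W_D,g)$ defines a competing mixture in (4.4). Hence

$$E\Psi(E(\xi_D\mid\mathcal W_D,g))-E\Psi(\mu_D)\le qI(g;Z_D\mid\mathcal W_D). \tag{4.7}$$

For $0\le c\le1$ define

$$\ell_D^c(g)=(\xi_D-\widehat\xi_D)(g)-c\Gamma_D(|g|),\qquad \bar\ell_D^c(g)=(\mu_D-\widehat\xi_D)(g)-c\bar\Gamma_D(|g|).$$

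Their difference is $(\xi_D-\mu_D)(g-c\chi|g|)$. Apply (4.2) with $h=\delta(g-c\chi|g|)$, for which $h^2\le4\delta^2|g|$. Together with (4.6) and (4.7), this gives, for $4\delta\le c\le1$,

$$E\ell_D^c(g)\le E\bar\ell_D^{\,c-4\delta}(g)+\frac q\delta I(g;Z,W\mid\mathcal W_D)+4\delta e_D. \tag{4.8}$$

*Proof of* (c). Put $c_l=(4l+6)\delta$. We prove by induction on $l$ that, for every dyadic $D$ of $2^l$ blocks and every test $g$,

$$E\ell_D^{c_l}(g)\le(l+1)\frac q\delta I(g;Z,W\mid\mathcal W_D^-)+c_le_D. \tag{4.9}$$

Let $l=0$. For a deterministic $g$, put $y=(\delta/q)\mu_D(g)$ and $\widehat y=(\delta/q)\widehat\xi_D(g)$. Since $\|\mu_D\|\le2q$, we have $|y|\le1/2$, and so $e^{y-y^2}\le1+y$. Therefore

$$E(e^{y-y^2-\widehat y}\mid\mathcal W_D^-)\le(1+\widehat y)e^{-\widehat y}\le1 .$$

For a random $g$, the Donsker–Varadhan inequality, applied conditionally on $\mathcal W_D^-$, now gives $E(y-y^2-\widehat y)\le I(g;\mathcal W_D\mid\mathcal W_D^-)$. Since $\mu_D(g)^2\le2q|\mu_D|(|g|)$, inequality (4.6) yields

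$$E\bar\ell_D^{\,2\delta}(g)\le\frac q\delta I(g;\mathcal W_D\mid\mathcal W_D^-)+2\delta e_D .$$

Insert this into (4.8) with $c=6\delta$ and use the chain rule for mutual information. This proves (4.9) for $l=0$.

Suppose that (4.9) holds at level $l$, and let $D=D'\cup D''$ have $2^{l+1}$ blocks. Put

$$I_1=I(g;\mathcal W_{D'}\mid\mathcal W_D^-),\qquad I_2=I(g;Z,W\mid\mathcal W_{D'}),$$

so that $I_1+I_2=I(g;Z,W\mid\mathcal W_D^-)$. Draw $g'$ from the conditional law of $g$ given $\mathcal W_{D'}$, conditionally independently of $(Z,W)$. Then

$$E\ell_{D'}^{c_l}(g')=E\bar\ell_{D'}^{\,c_l}(g),\qquad I(g';Z,W\mid\mathcal W_D^-)=I_1 .$$

Apply (4.8) to $g$ on $D'$, and then the induction hypothesis to $g'$ on $D'$. We obtain

$$E\ell_{D'}^{c_{l+1}}(g)\le(l+1)\frac q\delta I_1+\frac q\delta I_2+c_{l+1}e_{D'} .$$

On $D''$, use $\Gamma\ge0$, (4.5), and the induction hypothesis for $g$ itself:

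$$E\ell_{D''}^{c_{l+1}}(g)\le(l+1)\frac q\delta I_2+c_le_{D''} .$$

Adding the two bounds proves (4.9) at level $l+1$.

At $l=L$ the $\sigma$-field $\mathcal W_D^-$ is trivial and $e_D=(1-\chi)S$. Under the hypothesis of (c), $I(g;Z,W)=I(g;Z)$. This gives (4.3). □

For $\tau>0$ and $0<w\le1$, define

$$\Phi(\tau,w)=\sup_{g\text{ a test}}\{E\xi(g)-wEQ(|g|)-\tau I(g;Z)\}\in[0,2n].$$

**Lemma 4.4** *Let $\eta>0$, $0<\theta<1$ and $\theta\le\beta$. Put $T(\tau,w)=1+n\tau^{-\beta}w^{\theta-\beta}$. If $n\ge n_0(A,\beta,r,\theta,\eta)$, then*

$$\Phi(\tau,w)\le n^\eta T(\tau,w)\qquad\text{for all }\tau>0,\ 0<w\le1 .$$

*Proof* Let $R=\sup\Phi/T$, which is at most $2n$. Suppose that $R>n^\eta$, with $n$ large. All constants below depend only on $A,\beta,r,\theta,\eta$.

*Step 1: nearly extremal parameters.* For $w<1/n$ we have $\Phi(\tau,w)\le\Phi(\tau,1/n)+1$ and $T(\tau,w)\ge T(\tau,1/n)\ge1$. So the supremum of $\Phi/T$ over $w\ge1/n$ is at least $R-1$. We can therefore fix $\tau>0$, $w\in[1/n,1]$ and a test $g$ such that

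$$E\xi(g)-wEQ(|g|)-\tau I(g;Z)\ge F/2,\qquad F:=RT(\tau,w). \tag{4.10}$$

Then $F\le4n$ and

$$n\tau^{-\beta}\le F/R. \tag{4.11}$$

In particular $\tau\ge(n^\eta/4)^{1/\beta}$.

Call a test $g$ *$\Lambda$-good* if it is either always nonnegative or always nonpositive, and $G=E\xi(g)$ satisfies

$$\max\{F,\ wEQ(|g|),\ \tau I(g;Z)\}\le\Lambda G .$$

For the test in (4.10), one of $g_+$ and $-g_-$ is 4-good.

*Step 2: a bound for $S$.* Apply Lemma 4.3 with any $q$ and any $v\in[1/n,1]$. We claim that

$$S\le C(\ln n)^{1+\beta}RT(q,v). \tag{4.12}$$

Let $\mu=E(\xi\mid W)$. Since $|\mu|\le n^rQ$, the integral in (4.1) can be stopped at $B=\operatorname{arsinh}(n^{r+1})$. Put

$$\bar y=\min(y,1),\qquad c=1-\theta/\beta\in[0,1),\qquad B'=\int_0^B\bar y^{-c}\,dy,\qquad \tau_y=\frac{q\bar y^{-c}}{2B'} .$$

Then $B\le B'\le C\ln n$ and $T(\tau_y,v\bar y)=T(q/(2B'),v)$. The test $\mathrm{sign}(\mu)1\{|\mu|>v\bar yQ\}$ shows that

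$$E\|(|\mu|-v\bar yQ)_+\|\le RT(q/(2B'),v)+\tau_yI(W;Z).$$

Integrate over $(0,B]$, using $\sinh y\ge\bar y$ and Lemma 4.3(b). The result is $S\le BR(2B')^\beta T(q,v)+S/2$, which proves (4.12).

*Step 3: good tests can be forecast from either side.* Let $g$ be $\Lambda$-good, where $\Lambda\ge\ln n$ is a fixed power of $\ln n$. Put

$$b=\frac{7+7\beta}{1-\theta},\qquad \delta=\Lambda^{3-b},\qquad v=\min\{1,\Lambda^{b-6}w\}.$$

Let $q$ be the largest power of 2 not exceeding $\tau\Lambda^{-b}$. By Step 1, $q\ge1$ for large $n$. Apply Lemma 4.3, in either direction, with a fresh randomizer. We claim that, with $b'=2+\beta+b\beta+b$,

$$E\widehat\xi(g)\ge G/2,\qquad \tau I(W;Z)\le\Lambda^{b'}F. \tag{4.13}$$

Since $v\ge w$, we have $T(q,v)\le(2\Lambda^b)^\beta T(\tau,w)$. The second assertion thus follows from (4.12) and Lemma 4.3(b).

For the first assertion we bound the terms of (4.3). In all cases $(q/\delta)I(g;Z)\le\Lambda^{-2}G$.

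- If $v=1$, then $1/w\le\Lambda^{b-6}$. Since $g$ has one sign, $E\Gamma(|g|)\le G+3EQ(|g|)\le4\Lambda^{b-5}G$. Hence $\delta E\Gamma(|g|)\le4\Lambda^{-2}G$. The term containing $S$ is absent.
- If $v<1$, then $\delta E\Gamma(|g|)=2\Lambda^{-3}wEQ(|g|)\le2\Lambda^{-2}G$. Also $T(q,v)\le2^\beta\Lambda^{b\theta+6\beta}T(\tau,w)$. By (4.12) and the choice of $b$,
$$\delta S\le C\Lambda^{4+7\beta-b(1-\theta)}F=C\Lambda^{-3}F\le C\Lambda^{-2}G .$$

As $L\le C\Lambda$, the right side of (4.3) is at most $CG/\Lambda\le G/2$. This proves (4.13).

We shall use (4.13) as follows. Let $g'$ be a test of one sign such that $g'(t,z)$ is a function of $\widehat\xi(t,z)$. By Lemma 4.3(a), $G':=E\xi(g')=E\widehat\xi(g')$. Also $I(g';Z)\le I(W;Z)$. Consequently,

$$G'\ge G/8\ \text{ and }\ wEQ(|g'|)\le4\Lambda G'\quad\Longrightarrow\quad g'\text{ is }\Lambda^{b'+2}\text{-good}. \tag{4.14}$$

*Step 4: a good test determined by the past.* Put $\Lambda_0=\ln n$ and $\Lambda_{j+1}=\Lambda_j^{b'+2}$. Step 1 gives a $\Lambda_0$-good test $g_0$. Apply Step 3 to it, forecasting from earlier blocks.

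Let $w'=w/(4\Lambda_0)$. Then $w'EQ(|g_0|)\le G/4$. By (4.13), the expected mass of $|\widehat\xi|$ on $\{|\widehat\xi|>w'Q\}$ is at least $G/4$. Hence one of the tests $1\{\widehat\xi>w'Q\}$ and $-1\{\widehat\xi<-w'Q\}$ satisfies the hypotheses of (4.14). Call it $g_1$.

*Step 5: each reversal of time shrinks the support.* We construct $\Lambda_j$-good tests $g_j$ with values in $\{0,\pm1\}$, such that surely

$$P|g_j(t,\cdot)|\le R^{1-j}\quad\text{for all }t. \tag{4.15}$$

Each $g_j$ will be a pointwise function of the forecast obtained from Step 3 with $\Lambda=\Lambda_{j-1}$. The test $g_1$ has these properties.

Given $g_j$, apply Step 3 to it in the direction opposite to the one that produced it. The new block length $q$ is a power of 2 and is at most the previous one, so the new blocks refine the old ones. Let $\phi_t(z)=\widehat\xi(t,z)/P(z)$. Then $g_j(t,\cdot)$ and $\phi_t$ depend on the observations on opposite sides of the new block containing $t$, and on independent randomizers. Furthermore,

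$$\phi_t\ge-1,\qquad P|\phi_t|\le2,\qquad E\phi_t=0 .$$

Write $\phi_t=\phi_t'+\phi_t''$, where $\phi_t''=\phi_t1\{\phi_t>R^j\}$. Then $\|\phi_t'\|_2^2\le2R^j$ and $E\phi_t'=-E\phi_t''$. Apply Lemma 4.1 in $L^2(P)$ to $\phi_t'$ and $g_j(t,\cdot)$. Using (4.15) and $|g_j|\le1$, we obtain

$$E\langle\phi_t,g_j(t,\cdot)\rangle\le8\alpha(q)\sqrt{2R}+2EP\phi_t'' .$$

Define $g_{j+1}(t,z)=1\{\phi_t(z)>R^j\}$. Put $G=E\xi(g_j)$ and $G'=E\xi(g_{j+1})=\sum_tEP\phi_t''$. Summing over $t$ and using (4.13) gives

$$G/2\le8n\alpha(q)\sqrt{2R}+2G' .$$

By (4.11),

$$n\alpha(q)\sqrt R\le C\Lambda_j^{b\beta}F/\sqrt R\le C\Lambda_j^{b\beta+1}n^{-\eta/2}G .$$

Thus $G'\ge G/8$ for large $n$. Also $wEQ(g_{j+1})\le R^{-j}G'$, so $g_{j+1}$ is $\Lambda_{j+1}$-good by (4.14). Finally, $(1+\phi_t)P$ is a probability measure, so $Pg_{j+1}(t,\cdot)\le R^{-j}$. This is (4.15) for $j+1$.

Stop at $j=\lfloor r/\eta\rfloor+2$. The number of rounds does not depend on $n$, so every $\Lambda_j$ used is a fixed power of $\ln n$. For this $j$ we have $R^{1-j}<n^{-r}\le\min_zP(z)$, and (4.15) forces $g_j=0$. But a good test has $E\xi(g_j)>0$. This contradiction proves the lemma. □

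The last lemma removes the factor $n^\eta$ when there are very few cells.

**Lemma 4.5** *Let Assumption 2.1 hold with $s>2$ and $\beta>s/(s-2)$. There is $c_1>0$ with the following property. Let $\mathcal F$ be a finite class of functions bounded by 2 and constant on the cells of a partition with $M\le n^{c_1}$ cells. If $J=\ln(2|\mathcal F|)\le n^{c_1}$, then*

$$E\max_{g\in\mathcal F}|P_ng-Pg|\le C\max_{g\in\mathcal F}\|g\|_s\sqrt{J/n}+Cn^{-1/2-c_1}.$$

*Proof* Fix $a\in(1/(2\beta),1/2)$ and use blocks of length $q=\lceil n^a\rceil$. Let $S_i(g)$ be the sum of $g(Z_t)-Pg$ over block $i$. Let $E_i$ denote conditional expectation given the blocks up to $i-2$. Put $\sigma=\max_{\mathcal F}\|g\|_s$.

Davydov's inequality (Lemma 4.1 of [1]) gives $ES_i(g)^2\le Cq\sigma^2$. For an event $B$ determined by block $i$, we have $E|E_i1_B-P(B)|\le2\alpha(q)$. Expanding $g-Pg$ in indicators of cells therefore gives

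$$E\max_g|E_iS_i(g)|\le CqM\alpha(q),\qquad E\max_g|E_iS_i(g)^2-ES_i(g)^2|\le Cq^2M^2\alpha(q).$$

Along either parity of $i$, the variables $D_i=S_i-E_iS_i$ are martingale differences bounded by $8q$. For $|\lambda|\le1/(8q)$, the variable $\exp(\lambda\sum D_i-\lambda^2\sum E_iS_i^2)$ has mean at most 1. Hence, for $0<\lambda\le1/(8q)$,

$$E\max_g\Bigl|\sum_iD_i(g)\Bigr|\le J/\lambda+C\lambda n\{\sigma^2+qM^2\alpha(q)\}.$$

Optimizing over $\lambda$ and adding the two parities, we get

$$E\max_g|P_ng-Pg|\le C\Bigl\{\sigma\sqrt{J/n}+M\sqrt{Jq\alpha(q)/n}+qJ/n+M\alpha(q)\Bigr\}.$$

Since $\beta>1$, $a<1/2$ and $a\beta>1/2$, the last three terms are $O(n^{-1/2-c_1})$ when $c_1$ is small. □

*Proof of Theorem 2.1* We may assume that $n$ is large, $\eta<1$ and $x\le1$. Identify each $Z_t$ with its cell.

First let $\mathcal G$ consist of indicators of sets of probability at most $y\le1$. Map every cell of probability less than $n^{-r-1}$ to a fixed cell of largest probability. Each observation changes with probability at most $1/n$, and the mixing coefficients do not increase. Lemma 4.4 now applies with $r+1$ in place of $r$. Take $\theta=\beta$ if $\beta<1$, and $\theta=1-\eta$ otherwise.

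Use as a test the maximizing indicator, with its sign, at all times $t$. It has at most $2N$ values, so its mutual information with $Z$ is at most $nx$. For $\tau>0$ and $1/n\le w\le1$ we obtain

$$E\max_{\mathcal G}|P_ng-Pg|\le Cn^{2\eta}\bigl\{wy+\tau x+\tau^{-\beta}w^{-(\beta-1)_+}+1/n\bigr\}. \tag{4.16}$$

If $\beta\le1$, choose $w=1/n$ and $\tau=x^{-1/(\beta+1)}$. The right side of (4.16) is then at most $Cn^{2\eta}x^{\beta/(\beta+1)}$.

If $\beta>1$, increase $y$ if necessary so that $y\ge x^{\beta/(\beta+1)}$. Choose

$$\tau=x^{-1/2}y^{(\beta-1)/(2\beta)},\qquad w=\tau x/y\in[\sqrt x,1].$$

The first three terms in braces all equal $\sqrt x\,y^{(\beta-1)/(2\beta)}$. For the original $y$, the resulting bound is

$$Cn^{2\eta}\bigl\{\sqrt x\,y^{(\beta-1)/(2\beta)}+x^{\beta/(\beta+1)}\bigr\}.$$

For general $\mathcal G$, write $g=\int_0^1(1\{g>u\}-1\{g<-u\})\,du$ and apply the bound for indicators at each $u$. This gives (2.1). When $\beta>1$, Markov's inequality lets us take $y^{(\beta-1)/(2\beta)}=\min(1,\sigma/u)$. The integral of this function over $(0,1)$ is at most $1/n+\sigma\ln n$. Since $\eta$ is arbitrary, (2.2) follows. □

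*Proof of Theorem 2.2* Put

$$K=\lfloor p^{-1}\log_2n\rfloor,\qquad x_k=2^{pk}/n,\qquad a_k=2^{-k}x_k^{-\beta/((\beta+1)s)} .$$

Then $x_k\le1$ for $k\le K$, and the number $\kappa$ in (2.4) exceeds $1/2$. Fix $k_0$, and take $n$ so large that $K>k_0$.

For each $g\in\mathcal G$ and each $j$, choose a bracket $[l_j,u_j]$ of level $j$ containing $g$. For $k\ge k_0$, set

$$\pi_k=\max_{k_0\le j\le k}l_j,\qquad \Delta_k=\min_{k_0\le j\le k}u_j-\pi_k .$$

Then $0\le g-\pi_k\le\Delta_k$ and $\|\Delta_k\|_s\le2^{-k}$. For $k>k_0$, both $\Delta_k$ and $\pi_k-\pi_{k-1}$ lie between $0$ and $\Delta_{k-1}$.

Pointwise, let $\nu$ be the first $k\in[k_0,K]$ with $\Delta_k>a_k$, and let $\nu=K$ if there is none. Then

$$g-\pi_{k_0}=\sum_{k=k_0+1}^K(\pi_k-\pi_{k-1})1\{\nu\ge k\}+(g-\pi_\nu),\qquad 0\le g-\pi_\nu\le\sum_{k=k_0}^K\Delta_k1\{\nu=k\}.$$

For $k<K$,

$$P(\Delta_k1\{\nu=k\})\le2^{-ks}a_k^{1-s}=2^{-k}x_k^\kappa\le2^{-k}\sqrt{x_k}.$$

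For $k=K$ this mean is at most $2^{-K}\le C2^{-K}\sqrt{x_K}$.

Let $\mathcal F_k$ consist of all the functions $\Delta_k1\{\nu=k\}$ and, if $k>k_0$, all the functions $(\pi_k-\pi_{k-1})1\{\nu\ge k\}$, as $g$ varies. We have shown that

$$E^*\sup_{\mathcal G}|(P_n-P)(g-\pi_{k_0})|\le C\sum_{k=k_0}^K\Bigl\{E\max_{h\in\mathcal F_k}|P_nh-Ph|+2^{-k}\sqrt{x_k}\Bigr\}. \tag{4.17}$$

The members of $\mathcal F_k$ are determined by the brackets of levels at most $k$, so $\ln(2|\mathcal F_k|)\le C2^{pk}$. They are constant on the cells of $\mathcal P_k$, which number at most $C_0n^{r/p}$. They are bounded by 2 and have $L^s$ norm at most $2^{1-k}$. For $k>k_0$ they are also bounded by $a_{k-1}\le Ca_k$.

Since $2\beta/(\beta-1)<s$, Theorem 2.1 gives, after rescaling,

$$E\max_{h\in\mathcal F_k}|P_nh-Ph|\le Cn^\eta2^{-k}(\sqrt{x_k}+x_k^\kappa)\le Cn^{\eta-1/2}2^{k(p/2-1)},\qquad k>k_0. \tag{4.18}$$

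For (i), take $k_0=0$. The functions $\pi_0$ and the members of $\mathcal F_0$ are boundedly many, and contribute $O(n^{-1/2})$ by the variance bound. Summing (4.18) in (4.17) gives $O(n^{\eta-1/p}\ln n)$. This proves (i).

For (ii), choose $c>0$ so small that Lemma 4.5 applies to $\mathcal F_k$ whenever $2^k\le n^c$ and $n$ is large. Use that lemma for these levels. For the remaining levels use (4.18) with $\eta<c(1-p/2)$. Then (4.17) yields

$$\limsup_{n\to\infty}\sqrt n\,E^*\sup_{\mathcal G}|(P_n-P)(g-\pi_{k_0})|\le C2^{-k_0(1-p/2)},$$

with $C$ independent of $k_0$. For each $k_0$, the function $\pi_{k_0}$ takes finitely many values as $g$ varies. Hence $\sqrt n(P_n-P)$ is asymptotically tight by the finite-partition criterion ([22], Theorem 1.5.6).

It remains to treat the finite-dimensional distributions. For a finite linear combination of members of $\mathcal G$, the normalized variance of the partial sums converges, by second-order stationarity and $\sum\alpha(k)<\infty$. Herrndorf's theorem [23] gives asymptotic normality for a uniformly bounded centered sequence with $\sum\alpha(k)<\infty$ whose normalized variance has a positive limit. If the limit is zero, the normalized sum tends to zero in $L^2$. This proves (ii). □

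*Proof of Corollary 2.1* For (a), take a $2^{-k-2}$-net of $\mathcal G$. Approximate each of its members within $2^{-k-2}$ by a step function on dyadic cubes with side of order $2^{-k/\gamma}$. Add $\pm2^{-k-1}$ and truncate to $[-1,1]$. This gives the brackets of Assumption 2.2 for every $s$. Choose $s$ with $s/(s-2)<\beta$.

For (b), the nonempty closed convex subsets of the square have a $\delta$-net in the Hausdorff metric with at most $\exp(C\delta^{-1/2})$ elements (Bronshtein [24]). Every convex set lies between the inner and outer parallel sets, at distance $2\delta$, of an element of this net. Round these parallel sets inward and outward to unions of dyadic squares with side of order $\delta$. The two resulting sets differ by area $O(\delta)$. Taking $\delta$ of order $2^{-ks}$ verifies Assumption 2.2 with $p=s/2$. Since $\beta>2$, we can choose $s<4$ with $s/(s-2)<\beta$. □

*Proof of Theorem 2.3* In this proof $\|\cdot\|$ is the Lebesgue $L^2$ norm. Put $V=Y/f(X)$. By Assumption 2.4, $E(|V|^u\mid X=x)f(x)\le C$ for $1\le u\le s$. Also $EVg(X)=\int mg\,dx$.

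Choose $g_*\in\mathcal M_n$ within $\varepsilon_n$ of $m$ in the supremum norm. By (2.3),

$$\|\widetilde m_n-m\|^2\le\varepsilon_n^2+2(P_n-P)\{V(\widetilde m_n-g_*)\}. \tag{4.19}$$

Let $\rho_n=\max(\varepsilon_n,n^{-\kappa/2})$. For $\rho\ge\rho_n$, put

$$\Omega(\rho)=\max\bigl\{|(P_n-P)\{V(g-g_*)\}|:\ g\in\mathcal M_n,\ \|g-g_*\|\le\rho\bigr\}.$$

Chain through supremum-norm nets of this finite set of differences. Each $g-g_*$ becomes a sum of $O(\ln n)$ links, indexed by dyadic numbers $a\in[\varepsilon_n,1]$. A link $h$ of index $a$ belongs to a fixed set of at most $\exp(Ca^{-p})$ functions. It satisfies $\sup|h|\le Ca$ and $\|h\|\le2\rho$, and its Hölder constant is bounded.

Put $x_a=a^{-p}/n$ and $b_a=x_a^{-\beta/((\beta+1)s)}$. The part of $Vh$ on $\{|V|>b_a\}$ contributes at most $Cab_a^{1-s}=Cax_a^\kappa$ to the expected maximum. The remaining part is bounded by $Cab_a$. Since $2<2\beta/(\beta-1)\le s$, its $L^{2\beta/(\beta-1)}(P)$ norm is at most $Ca^{1/\beta}\rho^{1-1/\beta}$.

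By the Hölder condition, these truncated functions of $(X,V)$ are uniformly within $C/n$ of step functions on one grid with $n^{O(1)}$ cells. Theorem 2.1 therefore bounds the contribution of index $a$ by

$$Cn^\eta\bigl\{\rho^{1-1/\beta}a^{1/\beta}\sqrt{x_a}+ax_a^\kappa\bigr\}+C/n .$$

Both $a^{1/\beta}\sqrt{x_a}$ and $ax_a^\kappa$ are monotone in $a$, so it suffices to check the endpoints.

- At $a=\varepsilon_n$ they equal $\varepsilon_n^{1+1/\beta}$ and $\varepsilon_n^{1+2\kappa}$.
- At $a=1$ they equal $n^{-1/2}$ and $n^{-\kappa}$.

Since $1/2\le\kappa\le\beta/(\beta+1)$, they are at most $\rho_n^{1+1/\beta}$ and $\rho_n^2$, respectively. Summing over $a$ gives $E\Omega(\rho)\le Cn^{2\eta}\rho\rho_n$.

Suppose that $\rho\ge8\rho_n$ and $\rho/2<\|\widetilde m_n-g_*\|\le\rho$. By (4.19), $\rho^2/4\le4\varepsilon_n^2+4\Omega(\rho)$, so $\Omega(\rho)\ge3\rho^2/64$. By Markov's inequality this has probability at most $Cn^{2\eta}\rho_n/\rho$. Summing over $\rho=2^jn^{3\eta}\rho_n$, $j\ge1$, we obtain

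$$P\bigl(\|\widetilde m_n-g_*\|>n^{3\eta}\rho_n\bigr)=O(n^{-\eta}).$$

Since $\|g_*-m\|\le\varepsilon_n$ and $\eta$ is arbitrary, the theorem follows. □
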